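\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{A Short Proof of Consistency and Asymptotic Normality for Directed
Networks with Differentially Private Bi-degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{Yan:2021} showed that the $p_0$ model can be fitted directly to a
bi-degree sequence released with discrete Laplace noise. The estimator is
uniformly consistent and asymptotically normal, and the noise adds a term to its
variance. That proof combines a convergence theorem for Newton's method with an
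entrywise approximation of the inverse Fisher information matrix. In this paper,
we replace both tools by one elementary lemma: near every approximate solution
of the estimating equations there is an exact one. The lemma is proved by
maximizing a function over a cube and writing down three first-order
inequalities. Applied at the true parameter, it gives existence and consistency.
Applied at an explicit correction of the true parameter, it gives the linear
expansion from which asymptotic normality follows. We recover both theorems in
full, under weaker conditions and with a smaller error bound.
\end{abstract}

\section{Introduction}

The degrees of a network can reveal sensitive relationships, so they are often
perturbed before publication. Differential privacy [\cite{Dwork:2006}] specifies
how much noise is needed. The statistical question is whether the perturbed
degrees still support valid inference when each node has its own parameters.

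For undirected graphs, \cite{Karwa:2016} answered this question in the
$\beta$-model after denoising the released degrees, building on
\cite{Chatterjee:2011} and \cite{Yan:Xu:2013}. For directed graphs,
\cite{Yan:2021} proved that denoising is unnecessary in the $p_0$ model. This
main result consists of a consistency theorem and a central limit theorem
(Theorems 1 and 2 there). Its proof rests on two tools from \cite{Yan:2016}. One
is a geometric convergence theorem for the Newton iterates. The other is an
entrywise bound on $V^{-1}-S$, where $V$ is the Fisher information matrix and $S$
is an explicit matrix of the kind used by \cite{Simons:1999}. Analogous theorems
are now available in several other private network models
[e.g., \cite{Fan:2020,Pan:2022,Wang:2022}].

Other techniques have been developed for the closely related Rasch and
Bradley--Terry models, without privacy noise. For the former, see
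\cite{Haberman:1977} and \cite{Chen:2023}. For the latter, \cite{Gao:2023}
obtained a coordinatewise expansion by arguments of leave-one-out type, and
\cite{Yang:2026} bounded the entrywise error by iterating over its level sets.
\cite{Han:2026} compared the estimator with a single Newton step from the truth,
using a surrogate likelihood and a level-set estimate for the pseudoinverse of a
graph Laplacian. The last two papers treat general comparison graphs. The $p_0$
model is a Bradley--Terry model on an almost complete bipartite graph, where
much less is needed.

In this paper, we give a short and self-contained proof of both theorems of
\cite{Yan:2021}. There are three contributions. First, we prove a deterministic
lemma that yields the existence of the estimator and an $\ell_\infty$ error bound
at the same time. Second, we show that a second use of this lemma yields the
linear expansion of the estimator. The argument therefore involves no iteration,
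no inverse or approximate inverse of $V$, no level sets and no leave-one-out
estimators. Its probabilistic inputs are the inequalities of Markov and Hoeffding
and Lyapunov's central limit theorem. Third, the conditions become weaker. The
factors $e^{12\|\theta^*\|_\infty}$ and $e^{18\|\theta^*\|_\infty}$ in the two
original hypotheses drop to $e^{2\|\theta^*\|_\infty}$ and
$e^{6\|\theta^*\|_\infty}$, and one limit theorem covers both noise regimes.

Several ingredients come from earlier work. Examining the equations at the
largest and smallest errors is the discrete maximum principle. It was used by
\cite{Simons:1999} for paired comparisons and by \cite{Sinkhorn:1967} for matrix
scaling. The closest analogue of our lemma known to us is Lemma 9 of
\cite{Landa:2020}, which makes Sinkhorn's argument quantitative and takes
existence from Sinkhorn's theorem. Comparison with a one-step approximation is
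classical, and \cite{Han:2026} is its closest use in this setting. Our step uses
only the diagonal of the information matrix. The linear term of the expansion
and the device of adding a $2n$th coordinate are taken from \cite{Yan:2016} and
\cite{Yan:2021}.

The paper is organized as follows. Section \ref{section:estimation} describes the
release mechanism and the estimator. Section \ref{section:asymptotic} states the
lemma and the asymptotic results. Section \ref{section:discussion} contains a
brief discussion. Complete proofs are in the Appendix.

\section{Estimation from the private bi-degree sequence}
\label{section:estimation}

Consider a directed graph on the nodes $1,\ldots,n$, without loops or multiple
edges, with adjacency matrix $A=(a_{i,j})$. Its out-degrees are
$d_i^+=\sum_{j\ne i}a_{i,j}$ and its in-degrees are
$d_j^-=\sum_{i\ne j}a_{i,j}$. We assume $n\ge 8$ throughout.

\subsection{The released bi-degree sequence}

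Given $\epsilon_n>0$, put $\lambda_n=e^{-\epsilon_n/2}$. The curator publishes
$z_i^+=d_i^++e_i^+$ and $z_i^-=d_i^-+e_i^-$ for $i=1,\ldots,n$. The noise
variables are independent of each other and of $A$, and
\[
\P(e_i^\pm=x)=\frac{1-\lambda_n}{1+\lambda_n}\lambda_n^{|x|},
\qquad x\in\mathbb{Z}.
\]
Changing one edge changes two degrees by one, so it multiplies the probability of
any output by at most $\lambda_n^{-2}=e^{\epsilon_n}$. The release is thus
$\epsilon_n$-edge differentially private. We write
\[
\sigma_n^2=\Var(e_i^\pm)=\frac{2\lambda_n}{(1-\lambda_n)^2},
\qquad s_n^2=(2n-1)\sigma_n^2 .
\]

\subsection{Estimation in the $p_0$ model}

Let $\mu(t)=e^t/(1+e^t)$. In the $p_0$ model, the $a_{i,j}$, $i\ne j$, are
independent Bernoulli variables with means $\mu(\alpha_i+\beta_j)$. We write
$\theta=(\alpha_1,\ldots,\alpha_n,\beta_1,\ldots,\beta_n)^\top\in\R^{2n}$. The
true value $\theta^*$ may depend on $n$ and is normalized by $\theta^*_{2n}=0$.
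The estimator $\widehat\theta$ is the solution, with $\widehat\theta_{2n}=0$, of
\begin{equation}\label{eq:moment}
z_i^+=\sum_{j\ne i}\mu(\alpha_i+\beta_j)\quad(1\le i\le n),\qquad
z_j^-=\sum_{i\ne j}\mu(\alpha_i+\beta_j)\quad(1\le j\le n-1).
\end{equation}
In limit statements, we set $\widehat\theta=0$ when there is no solution.

It is convenient to make these equations symmetric. Let $H$ be the bipartite
graph with sides $\{1,\ldots,n\}$ and $\{n+1,\ldots,2n\}$ and edges $\{i,n+j\}$,
$1\le i\ne j\le n$. It is connected and $(n-1)$-regular. From now on, indices
range over $1,\ldots,2n$ unless stated otherwise, $i\sim j$ denotes adjacency in
$H$, and $\sum_{\{i,j\}}$ runs over the $n(n-1)$ edges of $H$. Let $\eta_i=1$ for
$i\le n$ and $\eta_i=-1$ for $i>n$. Define
\[
\tilde g=\Big(z_1^+,\ldots,z_n^+,\;z_1^-,\ldots,z_{n-1}^-,\;
\sum_{i=1}^nz_i^+-\sum_{j=1}^{n-1}z_j^-\Big)^\top,
\qquad
F_i(\theta)=\tilde g_i-\sum_{j\sim i}\mu(\theta_i+\theta_j),
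\]
and $F=(F_1,\ldots,F_{2n})^\top$. We have $\eta^\top\tilde g=0$, and
$\eta_i+\eta_j=0$ whenever $i\sim j$. Hence
\begin{equation}\label{eq:invariance}
\eta^\top F(\theta)=0,\qquad F(\theta+c\eta)=F(\theta)
\qquad(\theta\in\R^{2n},\ c\in\R).
\end{equation}
By the first identity, $F_{2n}$ vanishes when the other components do. So
\eqref{eq:moment} is equivalent to $F(\theta)=0$.

\section{Asymptotic properties of the estimator}
\label{section:asymptotic}

All results in this section come from the following lemma, which holds for every
value of the released data.

\begin{lemma}\label{lemma:main}
The equations \eqref{eq:moment} have at most one solution with $\theta_{2n}=0$.
Suppose that $\theta^\circ\in\R^{2n}$ satisfies $\theta^\circ_{2n}=0$ and
\[
\Delta(\theta^\circ):=\frac{75}{n}\,e^{2\|\theta^\circ\|_\infty}
\|F(\theta^\circ)\|_\infty<1 .
\]
Then $\widehat\theta$ exists and
$\|\widehat\theta-\theta^\circ\|_\infty\le\Delta(\theta^\circ)$.
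\end{lemma}

The idea is to maximize a potential of $F$ over a unit cube of signed
displacements from $\theta^\circ$. At the maximizer, nothing is gained by
lowering the largest coordinate, raising the smallest one, or shrinking the whole
vector. These three facts force all coordinates to be close together. A common
shift, which does not change the potential, then moves the maximizer into the
interior of the cube, where the gradient must vanish.

To state the rates, put
\[
b_n=e^{2\|\theta^*\|_\infty},\qquad
\rho_n=\frac{(\log n)^{1/2}+\epsilon_n^{-1}}{n^{1/2}} .
\]
The choice $\theta^\circ=\theta^*$ gives consistency.

\begin{theorem}\label{theorem:con}
If $b_n\rho_n=o(1)$, then $\widehat\theta$ exists with probability tending to
one, is unique whenever it exists, and satisfies
\[
\|\widehat\theta-\theta^*\|_\infty=O_p(b_n\rho_n)=o_p(1).
\]
\end{theorem}

The limiting distribution involves the entries of the Fisher information matrix,
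\[
v_{i,j}=\mu'(\theta_i^*+\theta_j^*)\quad(i\sim j),\qquad
v_{i,i}=\sum_{j\sim i}v_{i,j}.
\]
In particular, $v_{2n,2n}=\Var(d_n^-)$. If we linearize the $i$th equation at
$\theta^*$ and solve it for the $i$th coordinate alone, we get the correction
\[
u_i=F_i(\theta^*)/v_{i,i},\qquad i=1,\ldots,2n.
\]
When all these corrections are made together, the linear part of the $i$th
residual becomes $-\sum_{j\sim i}v_{i,j}u_j$. This sum is small because the
degrees on one side of $H$ are independent. Lemma \ref{lemma:main} then gives the
next theorem. For $J\subset\{1,\ldots,2n-1\}$, write $x_J=(x_i)_{i\in J}$ and
\[
S_J=\mathrm{diag}\Big(\frac1{v_{i,i}}\Big)_{i\in J}
+\frac{1}{v_{2n,2n}}\,\eta_J\eta_J^\top,\qquad
\Sigma_J=S_J+\frac{s_n^2}{v_{2n,2n}^2}\,\eta_J\eta_J^\top .
\]
Here $S_J$ is the $J\times J$ block of the matrix $S$ in \cite{Yan:2021}.

\begin{theorem}\label{theorem:clt}
Suppose that $b_n^3\rho_n^2=o(n^{-1/2})$. Then
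\begin{equation}\label{eq:expansion}
\|\widehat\theta-\theta^*-u-u_{2n}\eta\|_\infty
=O_p(b_n^3\rho_n^2)=o_p(n^{-1/2}).
\end{equation}
Moreover, for fixed $k\ge1$ and any nonrandom sets
$J=J_n\subset\{1,\ldots,2n-1\}$ of size $k$,
\[
\Sigma_J^{-1/2}(\widehat\theta-\theta^*)_J\xrightarrow{d}N(0,I_k).
\]
If also $s_n^2/v_{2n,2n}\to0$, the same holds with $S_J$ in place of $\Sigma_J$.
\end{theorem}

The original statements are special cases.

\begin{corollary}[Theorems 1 and 2 of \cite{Yan:2021}]\label{corollary:yan}
Let $J=\{1,\ldots,k\}$ with $k$ fixed.
\begin{enumerate}
\item[(a)] If $(1+4/\epsilon_n)e^{12\|\theta^*\|_\infty}=o((n/\log n)^{1/2})$,
then $\widehat\theta$ exists with probability tending to one, is unique whenever
it exists, and
\[
\|\widehat\theta-\theta^*\|_\infty
=O_p\Big((1+4/\epsilon_n)\,e^{6\|\theta^*\|_\infty}(\log n/n)^{1/2}\Big)=o_p(1).
\]
\item[(b)] Suppose that
$(1+4/\epsilon_n)^2e^{18\|\theta^*\|_\infty}=o((n/\log n)^{1/2})$.
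\begin{enumerate}
\item[(i)] If $(4/\epsilon_n)(\log n)^{1/2}e^{2\|\theta^*\|_\infty}=o(1)$, then
$(\widehat\theta-\theta^*)_J$ is asymptotically normal with mean zero and
covariance matrix $S_J$.
\item[(ii)] If $s_n/v_{2n,2n}^{1/2}$ converges to a constant, then
$(\widehat\theta-\theta^*)_J$ is asymptotically normal with mean zero and
covariance matrix
\[
\mathrm{diag}\Big(\frac1{v_{1,1}},\ldots,\frac1{v_{k,k}}\Big)
+\Big(\frac1{v_{2n,2n}}+\frac{s_n^2}{v_{2n,2n}^2}\Big)
\mathbf 1_k\mathbf 1_k^\top,
\]
where $\mathbf 1_k=(1,\ldots,1)^\top\in\R^k$.
\end{enumerate}
\end{enumerate}
\end{corollary}

\begin{remark}
By Theorem \ref{theorem:clt}, the ratio $s_n/v_{2n,2n}^{1/2}$ in part (ii) need
not converge or even stay bounded. The extra variance found by \cite{Yan:2021}
enters through $u_{2n}$, since $\tilde g_{2n}$ accumulates all $2n-1$ noise
variables that appear in \eqref{eq:moment}.
\end{remark}

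\begin{remark}
The proofs also apply without noise, with $\epsilon_n^{-1}=s_n=0$. If
$\|\theta^*\|_\infty\le c\log n$, they show that the maximum likelihood estimator
is consistent for $c<1/4$ and asymptotically normal for $c<1/12$. The
corresponding ranges in \cite{Yan:2016} are $c<1/24$ and $c<1/44$.
\end{remark}

\section{Discussion}
\label{section:discussion}

We have derived the existence, consistency and asymptotic normality of the
private estimator from two applications of one deterministic lemma. In Theorem
\ref{theorem:con} and in the expansion \eqref{eq:expansion}, the noise is
controlled through second moments alone. Its fourth moment is needed only for
Lyapunov's condition.

The proof of the lemma uses the fact that each vertex of $H$ is adjacent to
almost the whole opposite side. It therefore does not replace the methods of
\cite{Han:2026} and \cite{Yang:2026} on general graphs. We do not claim that the
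powers of $b_n$ in our conditions are optimal. The denoising algorithm of
\cite{Yan:2021} and the estimator based on it are a separate topic, which we have
not considered.

\appendix
\section{Appendix: Proofs}

We use the elementary bounds
\begin{equation}\label{eq:mu}
\tfrac14e^{-|t|}\le\mu'(t)\le\tfrac14,\qquad |\mu''(t)|\le\tfrac14 ,
\end{equation}
which follow from $\mu'(t)=e^{-|t|}/(1+e^{-|t|})^2$ and $\mu''=\mu'(1-2\mu)$.
They imply
\begin{equation}\label{eq:v}
\frac{n-1}{4b_n}\le v_{i,i}\le\frac{n-1}{4},\qquad
0<\frac{v_{i,j}}{v_{j,j}}\le\frac{b_n}{n-1}\quad(i\sim j).
\end{equation}

\subsection{Proof of Lemma \ref{lemma:main}}

\emph{Uniqueness.} If $F(\theta)=F(\theta')=0$, then
\[
0=(\theta-\theta')^\top\{F(\theta')-F(\theta)\}
=\sum_{\{i,j\}}(\theta_i+\theta_j-\theta_i'-\theta_j')
\{\mu(\theta_i+\theta_j)-\mu(\theta_i'+\theta_j')\}.
\]
Since $\mu$ is strictly increasing, $\theta_i+\theta_j=\theta_i'+\theta_j'$ on
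every edge. As $H$ is connected, $\theta_{2n}=\theta'_{2n}$ implies
$\theta=\theta'$.

\medskip\noindent
\emph{Existence and the error bound.} Put
\[
m=\tfrac14e^{-2\|\theta^\circ\|_\infty-1},\qquad
R=\|F(\theta^\circ)\|_\infty,\qquad q=\frac{R}{m(n-1)} .
\]
Since $24e\,n/(n-1)<75$ for $n\ge8$, we have $6q\le\Delta(\theta^\circ)<1$. For
$x\in\R^{2n}$, define $\theta(x)$ by $\theta_i(x)=\theta_i^\circ+\eta_ix_i$, and
let
\[
h(x)=\tilde g^\top\theta(x)
-\sum_{\{i,j\}}\log\big(1+e^{\theta_i(x)+\theta_j(x)}\big).
\]
Then $\partial_ih(x)=\eta_iF_i(\theta(x))$. By \eqref{eq:invariance} these
derivatives sum to zero, so $h$ is unchanged when a constant is added to all
coordinates of $x$.

Let $x$ maximize $h$ over $[0,1]^{2n}$. After a shift, we may assume that
$\min_ix_i=0$. Put $D=\max_ix_i$. For $i\sim j$ we have
$\theta_i(x)+\theta_j(x)=\theta_i^\circ+\theta_j^\circ+\eta_i(x_i-x_j)$ and
$|x_i-x_j|\le1$. The mean value theorem, applied once for each edge, and
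\eqref{eq:mu} give weights $w_{i,j}=w_{j,i}\ge m$ such that
\begin{equation}\label{eq:gradient}
\partial_ih(x)=r_i-\sum_{j\sim i}w_{i,j}(x_i-x_j),
\qquad r_i:=\eta_iF_i(\theta^\circ).
\end{equation}
Here $|r_i|\le R$ and $\sum_ir_i=0$.

We claim that $D\le6q$, and may assume $D>0$. Let $\bar x^+$ and $\bar x^-$ be
the averages of $x$ over the two sides of $H$. The neighbors of a vertex are all
but one of the vertices on the opposite side. So the average of $x$ over them is
within $D/n$ of $\bar x^+$ or of $\bar x^-$. We consider three moves that stay in
the cube.

\begin{enumerate}
\item \emph{Lower a largest coordinate.} If $x_i=D$, then $\partial_ih(x)\ge0$,
and \eqref{eq:gradient} gives $m\sum_{j\sim i}(D-x_j)\le R$. The average over the
neighbors of $i$ is thus at least $D-q$, and
\[
\max(\bar x^+,\bar x^-)\ge D-q-D/n .
\]
\item \emph{Raise a smallest coordinate.} If $x_i=0$, then $\partial_ih(x)\le0$,
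and \eqref{eq:gradient} gives $m\sum_{j\sim i}x_j\le R$. Thus
\[
\min(\bar x^+,\bar x^-)\le q+D/n .
\]
\item \emph{Shrink $x$ toward the origin.} This gives $x^\top\nabla h(x)\ge0$, so
by \eqref{eq:gradient},
\[
m\sum_{\{i,j\}}(x_i-x_j)^2\le\sum_ir_ix_i=\sum_ir_i(x_i-D/2)\le nRD .
\]
As $H$ is regular, $\bar x^+-\bar x^-$ is the average of $x_i-x_j$ over its
$n(n-1)$ edges, written with $i\le n<j$. By the Cauchy--Schwarz inequality,
\[
|\bar x^+-\bar x^-|\le(qD)^{1/2}\le q+D/4 .
\]
\end{enumerate}
Together these give $D\le3q+D/4+2D/n\le3q+D/2$, which proves the claim.

In particular, $D<1$. Adding $(1-D)/2$ to every coordinate of $x$ therefore gives
a maximizer in the interior of the cube, where $\nabla h=0$. By shift invariance,
$\nabla h$ also vanishes at the point $y$ with $y_i=x_i-x_{2n}$. Hence
$F(\theta(y))=0$ and $\theta_{2n}(y)=0$. So $\widehat\theta=\theta(y)$, and
$\|\widehat\theta-\theta^\circ\|_\infty=\|y\|_\infty\le D\le\Delta(\theta^\circ)$.
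\qed

\subsection{Proof of Theorem \ref{theorem:con}}

For $1\le i\ne j\le n$, attach the variable
$X_{i,n+j}=X_{n+j,i}=a_{i,j}-\E a_{i,j}$ to the edge $\{i,n+j\}$. Variables on
different edges of $H$ are independent, and $\Var(X_{i,j})=v_{i,j}$ for
$i\sim j$. Since the out-degrees and the in-degrees have the same sum,
\begin{equation}\label{eq:score}
F_i(\theta^*)=\sum_{j\sim i}X_{i,j}+\xi_i,\qquad i=1,\ldots,2n,
\end{equation}
where $(\xi_1,\ldots,\xi_{2n-1})=(e_1^+,\ldots,e_n^+,e_1^-,\ldots,e_{n-1}^-)$ and
$\xi_{2n}=\sum_{i<2n}\eta_i\xi_i$.

Each $X_{i,j}$ is centered and lies in an interval of length one. For nonrandom
coefficients with $\sum_{\{i,j\}}c_{i,j}^2\le K^2$, the inequality of
\cite{Hoeffding:1963} gives
\begin{equation}\label{eq:hoeffding}
\P\Big(\Big|\sum_{\{i,j\}}c_{i,j}X_{i,j}\Big|>K(\log n)^{1/2}\Big)
\le\frac2{n^2}.
\end{equation}
For the noise, $\sigma_n^2=1/\{2\sinh^2(\epsilon_n/4)\}\le8/\epsilon_n^2$. Hence
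$\E\|\xi\|_2^2=2s_n^2\le32n/\epsilon_n^2$, and Markov's inequality gives
\begin{equation}\label{eq:noise}
\|\xi\|_\infty\le\|\xi\|_2=O_p(n^{1/2}/\epsilon_n).
\end{equation}
Apply \eqref{eq:hoeffding} with $K=n^{1/2}$ to each of the $2n$ sums in
\eqref{eq:score}. A union bound and \eqref{eq:noise} yield
\begin{equation}\label{eq:residual}
\|F(\theta^*)\|_\infty=O_p(n\rho_n).
\end{equation}
Thus $\Delta(\theta^*)=O_p(b_n\rho_n)=o_p(1)$, and the theorem follows from Lemma
\ref{lemma:main}. \qed

\subsection{Proof of Theorem \ref{theorem:clt}}

\emph{The expansion.} The hypothesis implies $b_n\rho_n\to0$. By \eqref{eq:v} and
\eqref{eq:residual}, $\|u\|_\infty=O_p(b_n\rho_n)=o_p(1)$. Let
\[
\theta^\circ=\theta^*+u+u_{2n}\eta .
\]
Then $\theta^\circ_{2n}=0$ and $e^{2\|\theta^\circ\|_\infty}=O_p(b_n)$. Also
$F(\theta^\circ)=F(\theta^*+u)$ by \eqref{eq:invariance}. Taylor's formula and
$F_i(\theta^*)=v_{i,i}u_i$ give
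\[
F_i(\theta^\circ)=F_i(\theta^*)-\sum_{j\sim i}v_{i,j}(u_i+u_j)+T_i
=-\sum_{j\sim i}v_{i,j}u_j+T_i,
\]
where $\max_i|T_i|\le n\|u\|_\infty^2/2=O_p(nb_n^2\rho_n^2)$ by \eqref{eq:mu}.
By \eqref{eq:score},
\[
\sum_{j\sim i}v_{i,j}u_j
=\sum_{j\sim i}\sum_{l\sim j}\frac{v_{i,j}}{v_{j,j}}X_{j,l}
+\sum_{j\sim i}\frac{v_{i,j}}{v_{j,j}}\xi_j .
\]
The neighbors $j$ of $i$ all lie on one side of $H$, so the double sum involves
$(n-1)^2$ distinct edges. By \eqref{eq:v}, its coefficients are at most
$b_n/(n-1)$. Hence \eqref{eq:hoeffding} applies with $K=b_n$: with probability at
least $1-4/n$, all $2n$ double sums are at most $b_n(\log n)^{1/2}$ in absolute
value. By the Cauchy--Schwarz inequality and \eqref{eq:noise}, the last sum is
bounded, for all $i$, by $b_n\|\xi\|_2/(n-1)^{1/2}=O_p(b_n/\epsilon_n)$. Since
$n^{1/2}b_n\rho_n\ge1$, we obtain
\[
\|F(\theta^\circ)\|_\infty=O_p(n^{1/2}b_n\rho_n+nb_n^2\rho_n^2)
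=O_p(nb_n^2\rho_n^2).
\]
So $\Delta(\theta^\circ)=O_p(b_n^3\rho_n^2)=o_p(1)$. Lemma \ref{lemma:main} is
deterministic and therefore applies to the random point $\theta^\circ$. It gives
\eqref{eq:expansion}.

\medskip\noindent
\emph{The limit.} Let $J'=J\cup\{2n\}$, and define
\[
Y_i=\sum_{j\sim i,\;j\notin J'}X_{i,j},\quad\tau_i^2=v_{i,i}\quad(i\in J);
\qquad Y_{2n}=F_{2n}(\theta^*),\quad\tau_{2n}^2=v_{2n,2n}+s_n^2 .
\]
By \eqref{eq:score}, the $Y_i$, $i\in J'$, are sums over disjoint subfamilies of
the independent centered variables $X_{j,l}$ and $\eta_j\xi_j$, $j<2n$. They are
therefore independent. Moreover, $|\Var(Y_i)-\tau_i^2|\le k$, and
$\tau_i^2\ge(n-1)/(4b_n)\to\infty$.

Summing a geometric series shows that each noise variable has characteristic
function $\{1+\sigma_n^2(1-\cos t)\}^{-1}$. Hence
$\E\xi_j^4=\sigma_n^2+6\sigma_n^4$ for $j<2n$. Also $\E X_{j,l}^4\le v_{j,l}$. So
the fourth moments of the summands of $Y_i/\tau_i$ add up to at most
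$\tau_i^{-2}+6/(2n-1)\to0$. Lyapunov's theorem and independence give
\[
Z:=(Y_i/\tau_i)_{i\in J'}\xrightarrow{d}N(0,I_{k+1}).
\]
For $i\in J$,
\[
\Big|u_i-\frac{Y_i}{v_{i,i}}\Big|\le\frac{k+|\xi_i|}{v_{i,i}}
=O_p\Big(\frac{b_n(1+\epsilon_n^{-1})}{n}\Big)
=O_p\Big(\frac{b_n\rho_n}{n^{1/2}}\Big)=o_p(n^{-1/2}).
\]
Thus \eqref{eq:expansion} becomes
\[
\widehat\theta_i-\theta_i^*=\frac{Z_i}{v_{i,i}^{1/2}}
+\eta_i\frac{\tau_{2n}}{v_{2n,2n}}Z_{2n}+o_p(n^{-1/2}),\qquad i\in J.
\]
That is, $(\widehat\theta-\theta^*)_J=C_nZ+o_p(n^{-1/2})$ for a nonrandom
$k\times(k+1)$ matrix $C_n$ with $C_nC_n^\top=\Sigma_J$.

Let $M=\Sigma_J$ or, if $s_n^2/v_{2n,2n}\to0$, either of $\Sigma_J$ and $S_J$. By
\eqref{eq:v}, in the positive semidefinite order,
\[
\frac4nI_k\preceq S_J\preceq\Sigma_J\preceq
\Big(1+\frac{s_n^2}{v_{2n,2n}}\Big)S_J .
\]
Hence $M^{-1/2}(\widehat\theta-\theta^*)_J=Q_nZ+o_p(1)$, where $Q_n=M^{-1/2}C_n$
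satisfies $Q_nQ_n^\top\to I_k$. The matrices $Q_n$ are bounded, so every
subsequence has a further subsequence on which $Q_n\to Q$ with $QQ^\top=I_k$.
Along it, $Q_nZ\xrightarrow{d}N(0,I_k)$. The whole sequence therefore has this
limit. \qed

\subsection{Proof of Corollary \ref{corollary:yan}}

We have $b_n\ge1$ and $\rho_n\le(1+4/\epsilon_n)(\log n/n)^{1/2}$, so (a) follows
from Theorem \ref{theorem:con}. The hypothesis of (b) gives $b_n^3=o(n^{1/6})$
and $b_n^3\epsilon_n^{-2}=o(n^{1/2})$. Therefore
\[
b_n^3\rho_n^2\le2b_n^3(\log n+\epsilon_n^{-2})/n=o(n^{-1/2}),
\]
and Theorem \ref{theorem:clt} applies. Since $\eta_J=\mathbf 1_k$ for $n\ge k$,
this proves (ii). Under the condition in (i), $b_n/\epsilon_n\to0$. By
\eqref{eq:v} and $s_n^2\le16n/\epsilon_n^2$, we then have
$s_n^2/v_{2n,2n}=O(b_n/\epsilon_n^2)\to0$, and (i) follows from the last
assertion of Theorem \ref{theorem:clt}. \qed

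\end{document}
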